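# A Short Proof that Extreme Points with Strictly Positive Support are Basic Feasible Solutions

Claude

*Autonomous unpublished manuscript*

Ghate and Smith showed that, in countably infinite linear programs over bounded sequences with absolutely summable constraint rows, basic feasible solutions are extreme points, and that the converse holds at points with strictly positive support. We prove both statements in a few lines, from the definitions alone, by a condensed form of the classical perturbation argument. We also show that no weaker condition on the point gives the converse for every constraint matrix, and we treat locally finite networks and discounted non-stationary Markov decision processes with finitely many states and actions per period.

## 1. Introduction

A Countably Infinite Linear Program (CILP) in standard form has countably many non-negative variables and countably many equations. Throughout, the variables form a bounded sequence and each row of the constraint matrix is absolutely summable. A feasible point is a Basic Feasible Solution (BFS) if no other bounded solution of the equations vanishes wherever it does. With finitely many variables, these points are exactly the extreme points [2]. With infinitely many, an extreme point need not be basic.

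**Example 1** (adapted from an example of [1], reproduced in [4]) Take the constraints

$$y_j-y_{j+1}=2^{-j},\qquad y_j\ge 0,\qquad j=1,2,\dots$$

The equations have the solutions $y_j=2^{1-j}+c$ with $c\in R$, and these are feasible precisely when $c\ge0$. The endpoint $c=0$ of this half-line is extreme. None of its components is zero, so it is not basic.

The main result of Ghate and Smith [4, Proposition 2.6 and Corollary 2.12] is that every BFS is extreme, and that an extreme point is a BFS if its positive components are bounded away from zero. They call this condition Strictly Positive Support (SPS). Their proof of the converse quotes a null space criterion for extreme points from Anderson and Nash [1], proves a second such criterion for basic solutions, and compares the two subspaces involved in two lemmas. The forward implication has a separate proof.

This note does the following. (i) Both implications are obtained from one short argument that quotes no result (Theorem 2.3). (ii) SPS is shown to be exactly the condition on a point under which the converse holds for all matrices (Proposition 2.5). (iii) The two applications in [4] are proved in full, including an implication for Markov decision processes that is stated there without proof.

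The underlying idea is old. Perturbing a measure by a bounded multiple of itself underlies Douglas's criterion for extremal measures [3]. Part (a) of Theorem 2.3 is equivalent to the criterion in [1]. It is also a sequence space form of a theorem of Henrion, Kružík and Weis [6, Theorem 2.6], who work with smallest faces of arbitrary convex sets. Smith and Ryan [9, Proposition 2] obtain a relative of the converse by a ratio test, for compact regions in locally convex spaces whose slacks are bounded away from zero and which satisfy further assumptions. We need neither faces nor compactness.

The simplification is one of economy and not of method. Ghate and Smith remark, without details, that the finite dimensional perturbation argument also proves their result. Our proof is a version of that argument, with the ratio test reduced to the single inequality $|u|\le Cx$. It is shorter than the proof written in [4], but we have not found a proof essentially simpler than the perturbation itself.

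## 2. Characterization of extreme points

Let $A=(a_{ij})$ be a real matrix whose rows lie in $l_1$, and let $b$ be a real sequence. The constraints on $x\in l_\infty$ are

$$Ax=b, \tag{1}$$

$$x\ge0. \tag{2}$$

Inequalities and absolute values are read componentwise. The assumption on the rows makes $A$ a linear map on $l_\infty$, and linearity is all that we use. In particular, the assumption in [4] that the columns lie in $l_1$ is not needed.

**Definition 2.1.** [1,4] For $0\le x\in l_\infty$, put $S(x)=\{j:x_j>0\}$ and

$$\beta(x)=\{u\in l_\infty: u_j=0\text{ for all }j\notin S(x)\}.$$

The point $x$ has *SPS* if there is a $\delta>0$ with $x_j\ge\delta$ for all $j\in S(x)$. A feasible $x$ is a *BFS* if it is the only solution of (1) in $\beta(x)$. It is an *extreme point* if $x=\lambda y+(1-\lambda)z$, with $y,z$ feasible and $0<\lambda<1$, forces $y=z=x$.

**Definition 2.2.** For $0\le x\in l_\infty$, put

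$$B(x)=\{u: |u|\le Cx\text{ for some }C>0\}.$$

This is the subspace called $B(x)$ in [1,4], where the inequality is written as $x\pm u/C\ge0$. It contains $x$. It lies in $\beta(x)$, because $x$ is bounded and vanishes off $S(x)$.

**Theorem 2.3.** *Let $x$ be feasible to (1)–(2).*

*(a) $x$ is an extreme point if and only if it is the only solution of (1) in $B(x)$.*

*(b) If $x$ is a BFS, then it is an extreme point. If $x$ is an extreme point with SPS, then it is a BFS.*

*Proof.* (a) Let $x$ be the only solution in $B(x)$, and let $x=\lambda y+(1-\lambda)z$ with $y,z$ feasible and $0<\lambda<1$. Then $0\le y\le x/\lambda$, so $y\in B(x)$. Hence $y=x$, and so $z=x$.

Conversely, let $x$ be extreme and let $y\in B(x)$ solve (1). Then $|y-x|\le Cx$ for some $C>0$. The two points $x\pm(y-x)/C$ are therefore feasible, and their midpoint is $x$. Hence $y=x$.

(b) Since $B(x)\subseteq\beta(x)$, part (a) shows that a BFS is extreme. Under SPS, every $u\in\beta(x)$ satisfies $|u|\le(\|u\|_\infty/\delta)\,x$. Then $B(x)=\beta(x)$, and the condition in (a) is the definition of a BFS. $\square$

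This completes the proof of the main result of [4]. Their necessary condition on the columns of $A$ [4, Proposition 2.13] follows as well.

**Corollary 2.4.** *Let $x$ be an extreme point and let $\delta>0$. If $u\in l_\infty$ vanishes outside $\{j:x_j\ge\delta\}$ and $Au=0$, then $u=0$. In particular, any finitely many columns of $A$ indexed by $S(x)$ are linearly independent.*

*Proof.* We have $|u|\le(\|u\|_\infty/\delta)\,x$, so $x+u$ is a solution of (1) in $B(x)$. Theorem 2.3(a) gives $u=0$. Every finite subset of $S(x)$ lies in $\{j:x_j\ge\delta\}$ for some $\delta>0$. $\square$

For a particular matrix, a BFS may lack SPS; Section 3.2 gives many examples. As a condition on the point alone, however, SPS cannot be relaxed. The equivalence of (i) and (ii) below is Lemma 2.11 of [4].

**Proposition 2.5.** *For $0\le x\in l_\infty$, the following are equivalent.*

*(i) $x$ has SPS.*

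*(ii) $B(x)=\beta(x)$.*

*(iii) For every $A$ with rows in $l_1$, if $x$ is an extreme point of (1)–(2) with $b=Ax$, then it is a BFS.*

*Proof.* The proof of Theorem 2.3(b) shows that (i) implies (ii) and that (ii) implies (iii). Suppose (i) fails. Then $S(x)$ is infinite, say $S(x)=\{j_1<j_2<\cdots\}$. Take as (1) the equations

$$y_{j_k}-y_{j_{k+1}}=x_{j_k}-x_{j_{k+1}},\qquad k=1,2,\dots$$

Their solutions in $\beta(x)$ are $x+ce$, where $c\in R$ and $e$ is the indicator of $S(x)$. Thus $x$ is not a BFS. Since $\inf_k x_{j_k}=0$, the only one of these solutions in $B(x)$ is $x$. By Theorem 2.3(a), $x$ is extreme, so (iii) fails. $\square$

The matrix just used has at most two non-zero entries in each row and column. The proposition therefore remains true if the columns are also required to lie in $l_1$.

## 3. Applications

The characterizations in this section are known, and we include them with short, complete proofs. Both use the fact that a feasible $x$ is a BFS exactly when no non-zero $u\in\beta(x)$ satisfies $Au=0$. This follows by writing a competing solution as $x+u$.

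### 3.1. Infinite network flow problems

Consider a countable directed network in which each node meets finitely many arcs. A feasible flow is a bounded non-negative function on the arcs whose net inflow at every node equals a prescribed demand. Let $G(x)$ be the graph of the arcs on which a flow $x$ is positive. Paths and cycles ignore the directions of arcs, and paths do not repeat nodes. A loop counts as a cycle, as does a pair of arcs with the same ends.

The next result is due to Romeijn, Sharma and Smith [8] and to Ghate and Smith [4, Lemma 3.1].

**Proposition 3.1.** *A feasible flow $x$ is a BFS if and only if $G(x)$ contains neither a cycle nor a doubly infinite path. If $x$ has SPS, this is also equivalent to $x$ being an extreme point.*

*Proof.* Given a cycle or a doubly infinite path in $G(x)$, traverse it in one direction. Put $u=1$ on its forward arcs, $u=-1$ on its backward arcs, and $u=0$ elsewhere. Then $0\ne u\in\beta(x)$ and $Au=0$, so $x$ is not a BFS.

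Conversely, let $0\neq u\in\beta(x)$ satisfy $Au=0$, and suppose $G(x)$ has no cycle. By flow balance, a node that meets one arc with $u\ne0$ meets a second. Starting from any such arc, we can thus continue forever in both directions without turning back. No node repeats, as there is no cycle, so we obtain a doubly infinite path.

The last assertion is Theorem 2.3(b). $\square$

In [4], the second condition is that at most one infinite path starts at each node. Without cycles the two conditions agree. Two different infinite paths from one node cannot meet again after they part, so together they contain a doubly infinite path. In the other direction, each node of a doubly infinite path starts two infinite paths.

### 3.2. Markov decision processes

Let $Z_1,Z_2,\dots$ be disjoint finite non-empty sets of states, one for each period. Each state $s$ has a finite non-empty action set $D(s)$. Action $a$ in state $z\in Z_{n-1}$ leads to $s\in Z_n$ with probability $p(s|z,a)$. Fix a discount factor $0<\alpha<1$ and summable weights $w(s)>0$. For a vector $y$ indexed by state-action pairs, put $I_s(y)=0$ for $s\in Z_1$, and

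$$I_s(y)=\alpha\sum_{z\in Z_{n-1}}\ \sum_{a\in D(z)}p(s|z,a)\,y(z,a)\qquad\text{for }s\in Z_n,\ n\ge2.$$

The constraints of the associated CILP are $x\ge0$ and

$$\sum_{a\in D(s)}x(s,a)=w(s)+I_s(x)\qquad\text{for every state }s. \tag{3}$$

A feasible $x$ is thus positive on at least one action in each state. We call it *deterministic* if it is positive on exactly one.

Summing (3) over the first $n$ periods and letting $n\to\infty$ bounds the sum of all components of $x$ by $\sum_s w(s)/(1-\alpha)$. So every non-negative solution is bounded, and none has SPS. Part (a) of Theorem 2.3 still applies.

In the next result, the equivalence of (i) and (ii) is sketched in [4, Lemma 3.2], and the implication from (iii) to (i) is stated there without proof. This program is studied in detail in [5], and with side constraints in [7].

**Proposition 3.2.** *For a feasible $x$, the following are equivalent: (i) $x$ is deterministic; (ii) $x$ is a BFS; (iii) $x$ is an extreme point.*

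*Proof.* Assume (i). A solution of (3) in $\beta(x)$ has one unknown for each state, and (3) determines that unknown from those of the previous period. By induction on the period, the solution is unique. This gives (ii), and (ii) implies (iii) by Theorem 2.3(b).

Now suppose (i) fails. Then some state $s^*\in Z_m$ has distinct actions $a',a''$ with $\epsilon=\min\{x(s^*,a'),x(s^*,a'')\}>0$. In periods up to $m$, let $u$ vanish except for $u(s^*,a')=\epsilon$ and $u(s^*,a'')=-\epsilon$. In later periods, define recursively

$$u(s,a)=x(s,a)\,\frac{I_s(u)}{w(s)+I_s(x)}.$$

Then $\sum_a u(s,a)=I_s(u)$ for every state $s$. Indeed, both sides vanish up to period $m$, and afterwards the identity follows from (3). Hence $x+u$ solves (3).

Clearly $|u|\le x$ up to period $m$. If $|u|\le x$ in some period $n\ge m$, then $|I_s(u)|\le I_s(x)$ for $s\in Z_{n+1}$, and so $|u|\le x$ in period $n+1$. Thus $x+u$ is a second solution in $B(x)$. By Theorem 2.3(a), (iii) fails. $\square$

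## REFERENCES

1. Anderson, E. J., and Nash, P., Linear programming in infinite-dimensional spaces: Theory and applications, John Wiley and Sons, Chichester, 1987.
2. Bertsimas, D., and Tsitsiklis, J. N., Introduction to linear optimization, Athena Scientific, Belmont, Massachusetts, 1997.
3. Douglas, R. G., On extremal measures and subspace density, Michigan Mathematical Journal, 11, 243–246, 1964.
4. Ghate, A., and Smith, R. L., Characterizing extreme points as basic feasible solutions in infinite linear programs, Operations Research Letters, 37, 7–10, 2009.
5. Ghate, A., and Smith, R. L., A linear programming approach to nonstationary infinite-horizon Markov decision processes, Operations Research, 61, 413–425, 2013.
6. Henrion, D., Kružík, M., and Weis, S., Extreme points and faces in the moment problem, arXiv:2606.21391, 2026.
7. Lee, I., Epelman, M. A., Romeijn, H. E., and Smith, R. L., Extreme point characterization of constrained nonstationary infinite-horizon Markov decision processes with finite state space, Operations Research Letters, 42, 2014.
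8. Romeijn, H. E., Sharma, D., and Smith, R. L., Extreme point characterizations for infinite network flow problems, Networks, 48 (4), 209–222, 2006.
9. Smith, R. L., and Ryan, C. T., A geometric simplex method in infinite-dimensional spaces, arXiv:2603.06948, 2026.
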